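# The Dynamic Range of Sparse Total Least-Squares on Thin Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

When a source falls between two grid points, the Lasso spreads it over both. In the simulations of Zhu, Leus, and Giannakis, weighted and structured sparse total least-squares (WSS-TLS) instead returns the closest grid point along with an off-grid correction. This paper determines how far that behavior extends. The analysis is asymptotic: the grid spacing $h$ and the $\ell_1$ weight $\lambda$ vanish with $h^2\ll\lambda\ll h$, the noise is $o(\lambda)$, amplitudes are positive, and the array is fixed and nondegenerate.

Consider one source with unknown amplitude in $[1,D]$, and an array response of constant norm. With weight matrix $w\mathbf I$, alternating descent can be tuned to find the closest grid point if $D<2$, and cannot if $D>2$. Global optimization does not help. Its range is at most $1+1/\sqrt2$ with these weights, and at most $2$ with any weight matrix on the offsets. In contrast, weights that model a correlation $\rho$ between neighboring offsets give alternating descent a range of exactly $2/(1-\rho)$, and a tridiagonal weight matrix makes the range unlimited. The thresholds for alternating descent carry over to several weakly coupled sources, with success guaranteed outside an explicit neighborhood of the cell midpoints.

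## I. Introduction

Sparse regression over a grid turns direction-of-arrival (DoA) estimation into a linear problem, at the price of a mismatch between true and postulated directions. The sparse total least-squares framework of [1] treats this mismatch as a structured perturbation of the regression matrix. Each grid point receives an offset, the offsets are penalized quadratically, and the resulting nonconvex cost is reduced by alternating descent from the Lasso. In Test Case 4 of [1], which has two sources of equal amplitude, the Lasso gives two nonzero coefficients per source while WSS-TLS gives one. Performance analysis was left open there.

Subsequent guarantees do not settle when this happens. The error bounds for structured perturbations in [6], [7] rest on restricted isometry conditions, which fail for a fixed array as adjacent columns become parallel. On thin grids, the tendency of the Lasso to duplicate sources is well understood [2], [3], [8]. Duval and Peyré [3] also established duplication at low noise for continuous basis pursuit [4], a convex relative of WSS-TLS. The closest positive result is that of Poon and Peyré [5], whose super-resolved Lasso returns the right number of sources when these are well separated and sufficiently near the grid. All these thin-grid results concern minimizers of convex programs.

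The present paper follows the actual iterates of the nonconvex WSS-TLS solver. They turn out to be governed by one number $r$ per source, proportional to the offset weight and inversely proportional to the amplitude. For one source, a constant-norm response, weights $w\mathbf I$, and the regime of Section II, the outcome is as follows.

| Range of $r$ | Outcome of alternating descent | Source positions |
|---|---|---|
| $r>3/2$ | stays split over two grid points | near the cell midpoint |
| $3/4<r<3/2$ | finds the closest grid point, with error $O(\lambda)$ | every offset but the midpoint |
| $1/2<r<3/4$ | settles on the wrong grid point | near the cell midpoint |
| $0<r<1/2$ | stays split over two grid points | near the cell midpoint |

The successful window spans a factor of two in amplitude, or 6 dB, whatever the number of antennas. This is a limit of WSS-TLS, and it does not constrain gridless methods such as [10].

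Section II states the assumptions and defines the dynamic range. Section III reduces the iteration to one scalar recursion per source. Section IV derives the exact range, also for correlated weights, and Section V bounds the range of the global minimizer. Uniform linear arrays are treated in Section VI, and Section VII concludes.

*Notation:* Bold letters denote vectors and matrices, $[\mathbf u;\mathbf v]$ stacks two vectors, and $\|\cdot\|$ is the Euclidean norm. Products of vectors of equal length are entrywise. The symbols $O(\cdot)$ and $o(\cdot)$ refer to any sequence $h\to0$, and are uniform in the iteration index.

## II. Preliminaries and Problem Statement

Let the array response $\mathbf a:\Theta\to\mathbb R^m$ be three times continuously differentiable on a compact interval. Complex responses are handled by stacking real and imaginary parts. For a uniform grid $\{\theta_g\}$ of spacing $h=2d$ and a matrix $\mathbf W\succ\mathbf 0$, define

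$$J(\mathbf x,\boldsymbol\epsilon):=\|\mathbf y-\hat{\mathbf y}\|^2+\boldsymbol\epsilon^T\mathbf W\boldsymbol\epsilon+\lambda\|\mathbf x\|_1,\qquad \hat{\mathbf y}:=\sum_g x_g[\mathbf a(\theta_g)+\epsilon_g\mathbf a'(\theta_g)]. \tag{1}$$

This is the WSS-TLS cost [1, (28)] with the DoA structure [1, (38)] and unit weights on the data residual. Its solver [1, (30)–(31)] starts from $\boldsymbol\epsilon(0)=\mathbf 0$ and iterates

$$\mathbf x(i)=\arg\min_{\mathbf x}J(\mathbf x,\boldsymbol\epsilon(i)),\qquad \boldsymbol\epsilon(i+1)=\arg\min_{\boldsymbol\epsilon}J(\mathbf x(i),\boldsymbol\epsilon). \tag{2}$$

Each $x_g\neq0$ is reported as a source at $\theta_g+\epsilon_g$.

Fix distinct nominal directions $\bar\vartheta_1,\dots,\bar\vartheta_k$ in the interior of $\Theta$, amplitudes $\alpha_j>0$, and offsets $s_j\in(-1,1)\setminus\{0\}$. With $c_j\to\bar\vartheta_j$ denoting midpoints of grid cells, the data are

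$$\mathbf y=\sum_{j=1}^k\alpha_j\,\mathbf a(c_j+s_jd)+\mathbf n. \tag{3}$$

The grid points are $c_j+td$ with $t$ odd. Those with $t=\pm1$ *bracket* source $j$, and the closest one has $t=\operatorname{sign}s_j$.

**(as1)** *As $h\to0$, it holds that $h^2/\lambda\to0$, $\lambda/h\to0$, and $\|\mathbf n\|/\lambda\to0$.*

In this regime the gridding error dominates $\lambda$, so a correction is needed, while the Taylor remainder is negligible, so a first-order correction suffices.

Let $\boldsymbol\Gamma:=[\mathbf A_0\ \mathbf A_1]$, where $\mathbf A_0$ and $\mathbf A_1$ have columns $\mathbf a(c_j)$ and $\mathbf a'(c_j)$. Bars denote their limits. Set $\bar{\mathbf p}:=\bar{\boldsymbol\Gamma}(\bar{\boldsymbol\Gamma}^T\bar{\boldsymbol\Gamma})^{-1}[\mathbf 1;\mathbf 0]$ and $\eta(\theta):=\bar{\mathbf p}^T\mathbf a(\theta)$. The next assumption is the nondegeneracy condition of [2].

**(as2)** *The matrix $\bar{\boldsymbol\Gamma}$ has full column rank, $|\eta|<1$ except at the $\bar\vartheta_j$, and $\kappa_j:=-\eta''(\bar\vartheta_j)>0$.*

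Let $\mathbf G$ be the lower right $k\times k$ block of $(\bar{\boldsymbol\Gamma}^T\bar{\boldsymbol\Gamma})^{-1}$, and let $\mathbf H:=(\bar{\mathbf A}_1^T\bar{\mathbf A}_1)^{-1}$. Coupling is measured by

$$\chi:=\max_j\frac{\sum_{l\ne j}|G_{jl}|\kappa_l+\sum_l|G_{jl}-H_{jl}|\kappa_l}{G_{jj}\kappa_j}. \tag{4}$$

If $k=1$ and $\|\mathbf a(\theta)\|$ is constant, then $\mathbf a\perp\mathbf a'$ and $\chi=0$.

**(as3)** *The weights are $\mathbf W=w\mathbf C^{-1}$, where $C_{gg}=1$ and $C_{gg'}=\rho\exp(-|\theta_g-\theta_{g'}|/\sqrt h)$ for $g\ne g'$, with $\rho\in[0,1]$ fixed.*

The value $\rho=0$ gives $\mathbf W=w\mathbf I$, which models independent offsets. Whenever the limit exists, write

$$b:=\frac{1-\rho}{2},\qquad r_j:=\lim_{h\to0}\frac{2w}{\lambda\alpha_j\kappa_j}. \tag{5}$$

**Definition 1.** *Let $k=1$, let $\|\mathbf a(\theta)\|$ be constant, assume (as2), and fix $\lambda(h)$ as in (as1). A sequence $\mathbf W(h)$* covers *$[1,D]$ if the following holds for every amplitude in $[1,D]$, every offset, and all admissible midpoints and noise: for all small $h$, the support of $\mathbf x(i)$ is the closest grid point for all large $i$. The sequence covers $[1,D]$* globally *if instead some global minimizer of (1) has this support.*

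The goal is to find the supremum of the values $D$ that can be covered.

## III. Alternating Descent on Thin Grids

### A. A Scalar Model

Suppose that a source with parameters $r>0$ and $s$ is shared by its bracketing points in proportions $\beta_{\pm1}:=(1\pm z)/2$, where $z\in[-1,1]$. Put $\beta_t:=0$ for the other odd $t$, and define

$$T:=1-b(1-z^2),\quad \nu:=\frac{z+r(s-z)}{T},\quad \bar e:=\frac{\rho(\nu-z)}{r},\quad e_t:=\bar e+\frac{2b}{r}\beta_t(\nu-t), \tag{6}$$

$$U:=r-b+bz\nu,\quad \mu:=\frac{(1-b)(\nu-z)}{U},\quad P:=(r-1)\nu+z(1-b+b\nu^2),\quad f:=\nu-\mu=\frac PU. \tag{7}$$

It will be seen that $de_t$ is the offset produced by the $\boldsymbol\epsilon$-update, and that $f/U$ sets the speed of $z$. Grid points compete through the scores

$$L_t(z,u):=2u(t+e_t)-t^2-2te_t. \tag{8}$$

Direct substitution gives $2+e_1-e_{-1}=2U/r$ and $L_1-L_{-1}=(4U/r)(u-\mu)$.

Call $(z,u)$ *safe* if $L_t<\max\{L_1,L_{-1}\}$ for all odd $|t|\ge3$. Since $L_t\to-\infty$ locally uniformly as $|t|\to\infty$, safety is an open condition in $(r,s,z,u)$. The model is symmetric under a joint sign change of $(s,z,u,t)$. Finally, let

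$$\gamma(r):=\frac1r\left[1-b-\frac{\max\{1-r,(r-1)^2\}}{1-b}\right]. \tag{9}$$

This quantity lies in $(0,1]$ when $b(2-b)<r<2-b$.

**Lemma 1:** *(a) The pair $(z,u)$ is safe if $|\nu|\le1$, $|u|\le1$, and $|u-\bar e|<2$. For $s\in[0,1]$, the pair $(1,u)$ is also safe if*
$$1\le u<1+\frac{1-\rho(1-s)}{1+b(1-s)}.$$

*(b) If $b(2-b)<r<2-b$ and $0<s\le z\le1$, then $U>0$, $|\nu|\le1$, $|\mu|<1$, $|\bar e|<1$, and $f\ge\gamma(r)z$.*

*(c) If $b<r<b(2-b)$, $s=0$, and $0\le z\le1$, then $U>0$, $0\le\nu\le1-r$, and $\mu,\bar e\in[-1,0]$. Moreover, $P\ge cz$ for some $c>0$, and $f(1)=2-r$.*

*Proof:* (a) Rewrite the score as
$$L_t=2u\bar e+(u-\bar e)^2-(t-u+\bar e)^2+\frac{4b}{r}\beta_t(\nu-t)(u-t).$$
Under the first set of conditions, the last term is nonnegative for $t=\pm1$ and zero otherwise. An odd integer nearest to $u-\bar e$ is $\pm1$, and all $|t|\geq3$ are strictly farther, which proves safety.

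For the second claim, $z=1$ gives $e_1=s-1$ and $\bar e=\rho(s-1)$. Then $0<u-\bar e<3$, so $L_3$ is the largest score with $|t|\ge3$. The inequality $L_3<L_1$ rearranges to the stated upper bound on $u$.

(b) Since $T-z=(1-z)(1-b-bz)\ge0$,
$$(1-r)z/T<\nu\le z/T\le1.$$
Hence $|\nu|\le1$ and $U\le r$. If $\nu\ge0$, then $U\ge r-b>0$. Otherwise $r>1$, and $U\ge r-2b>0$. The same bounds on $\nu$, with $T\ge1-b$, give $P\ge r\gamma(r)z$, and thus $f\ge\gamma(r)z$. Next,
$$\frac{\nu-z}{r}=\frac{bz(1-z^2)}{rT}-\frac{z-s}{T}$$
is a difference of two numbers in $[0,1)$, so $|\bar e|<1$.

If $\nu\le z$, then $\mu\le0$. If $\nu>z$, then $\nu-z\le b$ and $U\ge r-b>b(1-b)$, so $\mu<1$. The remaining claim $\mu>-1$ is equivalent to
$$(1-b)z-\nu(1-b+bz)<r-b.$$
The left side is less than $(1-b)z+(r-1)z(1-b+bz)/T$. Because $z(1-b+bz)/T\in[z,1]$, this is at most $r-b$ for either sign of $r-1$.

(c) Here $\nu=(1-r)z/T$ with $0<1-r<1-b\le T$. Thus $0\le\nu\le\min\{z,1-r\}$, $U\ge r-b$, and $\mu,\bar e\le0$. The lower bounds on $\mu$ and $\bar e$ follow as in (b), with weak inequalities. Finally, $P\ge z[1-b-(1-r)^2/(1-b)]$, while $\nu(1)=1-r$ and $\mu(1)=-1$. ∎

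### B. The Restricted Iteration

Let $\mathcal K$ be the cone of nonnegative vectors supported on the $2k$ bracketing points. The *restricted iteration* is (2) with the $\mathbf x$-update confined to $\mathcal K$. Following the certificate technique of [9] and [2], this iteration is analyzed first and then shown to agree with (2).

Put $\tau:=\lambda/2$. For any state $(\mathbf x,\boldsymbol\epsilon)$, define
$$\mathbf p:=\frac{\mathbf y-\hat{\mathbf y}}{\tau},\quad \zeta(\theta):=\mathbf p^T\mathbf a(\theta),\quad u_j:=\frac{\zeta'(c_j)}{\kappa_jd},\quad K_g:=\zeta(\theta_g)+\epsilon_g\zeta'(\theta_g).$$
A vector $\mathbf x$ minimizes $J(\cdot,\boldsymbol\epsilon)$ if and only if $K_g\in\partial|x_g|$ for all $g$.

Call a state *local* if $\mathbf x\in\mathcal K$ is bounded and $\|\boldsymbol\epsilon\|_\infty=O(d)$. With sums taken over the points $\theta_g=c_j+td$, $t=\pm1$, define $X_j$, $z_j$, and $M_j$ by
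$$X_j=\sum x_g,\qquad X_jz_j=\sum x_gt,\qquad X_jM_j=\sum x_g(t+\epsilon_g/d).$$
For local states, Taylor's theorem and (as1) give

$$\hat{\mathbf y}=\boldsymbol\Gamma[\mathbf X;d\mathbf X\mathbf M]+O(d^2),\qquad \mathbf y=\boldsymbol\Gamma[\boldsymbol\alpha;d\boldsymbol\alpha\mathbf s]+o(\tau). \tag{10}$$

Thus $\mathbf p$ is within $o(1)$ of the range of $\boldsymbol\Gamma$, and

$$\boldsymbol\Gamma^T\mathbf p=[\mathbf 1;\mathbf 0]+o(1)\ \Longrightarrow\ \mathbf p=\bar{\mathbf p}+o(1),\quad \mathbf X=\boldsymbol\alpha+O(\tau),\quad \mathbf M=\mathbf s+O(\tau/d). \tag{11}$$

If $\mathbf p=\bar{\mathbf p}+o(1)$, $\theta_g=c_j+td$, and $\epsilon_g=de$ with $t,e$ bounded, then

$$K_g=\zeta(c_j)+\tfrac12\kappa_jd^2\,[\,2u_j(t+e)-t^2-2te+o(1)\,]. \tag{12}$$

**Lemma 2:** *Assume (as1)–(as2).*

*(a) Let a local state minimize $J(\cdot,\boldsymbol\epsilon)$ over $\mathcal K$, with $\mathbf p=\bar{\mathbf p}+o(1)$, $\mathbf u=O(1)$, and linearly independent perturbed columns at the bracketing points. Suppose that for each $j$ and each fixed odd $|t|\ge3$, the bracket in (12) stays a fixed distance below the larger of the brackets at $t=\pm1$. Then, for small $h$, $\mathbf x$ is the unique unconstrained minimizer.*

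*(b) The Lasso solution $\mathbf x(0)$ lies in $\mathcal K$, satisfies the conclusions of (11), and has $\mathbf z=\mathbf s+o(1)$ and $\mathbf u=o(1)$.*

*Proof:* (a) By (11), each bracketing pair has an active point. The larger $K_g$ in the pair is therefore $1$, and $\zeta(c_j)=1+O(d^2)$. Also, $\zeta\to\eta$ together with two derivatives, so $|K_g|<1$ outside small fixed neighborhoods of the $\bar\vartheta_j$. Inside the $j$-th neighborhood, $\zeta''\le-\kappa_j/2$, which gives
$$0<K_g\le1+d^2\,[\,O(1+|t|)-\kappa_jt^2/4\,].$$
This is below $1$ once $|t|$ exceeds a constant. The remaining $|t|\ge3$ are covered by (12). Hence $\mathbf x$ is optimal, with $|K_g|<1$ off the bracketing points, and linear independence gives uniqueness.

(b) Let $\tilde{\boldsymbol\Gamma}=\boldsymbol\Gamma+O(d^2)$ have columns $[\mathbf a(c_j+d)+\mathbf a(c_j-d)]/2$ and $[\mathbf a(c_j+d)-\mathbf a(c_j-d)]/(2d)$. For $\boldsymbol\epsilon=\mathbf 0$, the fit is $\tilde{\boldsymbol\Gamma}[\mathbf X;d\mathbf X\mathbf z]$. The equations $K_g=1$ at the bracketing points read $\tilde{\boldsymbol\Gamma}^T\mathbf p=[\mathbf 1;\mathbf 0]$. Their solution has $[\mathbf X;d\mathbf X\mathbf z]=[\boldsymbol\alpha;d\boldsymbol\alpha\mathbf s]+O(\tau)$, so it lies in $\mathcal K$, and $\mathbf u=O(d)$. The brackets in (12) are $-t^2+o(1)$, and (a) applies. ∎

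The next lemma links the iterates to the scalar model. A subscript $j$ on a function in (6)–(7) means that it is formed with $(r_j,s_j)$.

**Lemma 3:** *Assume (as1)–(as3), $\chi<1/2$, and $0<r_j<\infty$. Let $Z_j\subset[-1,1]$ be a compact interval with $s_j$ in its interior, on which $U_j\ne0$ and $|f_j|\le2$. If $Z_j$ contains $1$ or $-1$, require $U_j>0$. Let $i^\star\le\infty$ be the first index at which some $z_j(i)$ of the restricted iteration leaves $Z_j$, and let $i_0:=\lceil\log_2(1/d)\rceil$.*

*Then $\mathbf z(i)=\mathbf s+o(1)$ for $i\le i_0$. Moreover, there are vectors $\mathbf F(i)$ for which the following hold for $1\le i\le i^\star$, with the scalar functions evaluated at $z_j(i-1)$.*

*(a) The iterate is local and satisfies the conclusions of (11). For fixed $t$, its offset at $c_j+td$ is $d[e_t+o(1)]$. Also, $u_j(i)=\nu_j-F_j(i)+o(1)$.*

*(b) If $|z_j(i)|<1$, then $F_j(i)=f_j+o(1)$. If $z_j(i)=\pm1$, then $-2\chi-o(1)\le\pm F_j(i)\le\pm f_j+o(1)$.*

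*(c) For $i>i_0$,*
$$z_j(i)-z_j(i-1)=\tau\,\frac{r_jG_{jj}\kappa_j}{\alpha_jU_j}\,[F_j(i)+R_j(i)], \tag{13}$$
*where $|R_j(i)|\le\chi\max\{\|\mathbf F(i)\|_\infty,\|\mathbf F(i-1)\|_\infty\}+o(1)\le2\chi+o(1)$.*

*(d) As long as the pairs $(z_j(i-1),u_j(i))$ stay within $o(1)$ of compact safe sets, the restricted iteration coincides with (2).*

*Proof:* Put $\omega:=w/\tau$, which has a positive finite limit. Plain symbols refer to iterate $i-1$, a superscript $\circ$ to the state after the $\boldsymbol\epsilon$-update, and a superscript $+$ to iterate $i$. The induction hypothesis is
$$\|\mathbf p-\bar{\mathbf p}\|\le1,\quad \boldsymbol\alpha/2\le\mathbf X\le2\boldsymbol\alpha,\quad \|\mathbf u\|_\infty\le B,\quad \boldsymbol\epsilon=\mathbf C\mathbf v/\omega,\quad \|\mathbf v\|_1\le Bd,$$
with $\mathbf v$ supported on the bracketing points. It holds initially by Lemma 2(b). Implied constants may depend on $B$, which is fixed at the end. Since $K_g=1$ at an active point, $\zeta(c_j)=1+O(d^2)$, and (11) applies.

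*Step 1 (offset update).* Optimality means that $\boldsymbol\epsilon^\circ=\mathbf C\mathbf v^\circ/\omega$ with $v_g^\circ=x_g(\zeta^\circ)'(\theta_g)$. Define
$$\boldsymbol\delta:=\boldsymbol\epsilon^\circ-\boldsymbol\epsilon,\quad \Delta_i:=\|\boldsymbol\delta\|_\infty,\quad \tilde v_g:=x_g\zeta'(\theta_g),\quad \mathbf q:=\sum_gx_g\delta_g\mathbf a'(\theta_g)=\tau(\mathbf p-\mathbf p^\circ).$$
Then $\boldsymbol\delta^T(\mathbf v^\circ-\tilde{\mathbf v})=-\|\mathbf q\|^2/\tau$. Since $\mathbf C$ has unit diagonal, $\boldsymbol\delta^T\mathbf C^{-1}\boldsymbol\delta\ge\Delta_i^2$. Therefore

$$\|\mathbf q\|^2/\tau+\omega\Delta_i^2\le\boldsymbol\delta^T(\tilde{\mathbf v}-\mathbf v). \tag{14}$$

The right side is $O(d\Delta_i)$, so $\Delta_i=O(d)$ and $\|\mathbf q\|=O(d\sqrt\tau)=o(\tau)$. Hence $\mathbf p^\circ=\bar{\mathbf p}+o(1)$, and (11) gives $\mathbf M^\circ=\mathbf s+o(1)$.

The entry of $\mathbf v^\circ$ at $c_j\pm d$ is $X_j\beta_{\pm1}\kappa_jd\,(u_j^\circ\mp1+o(1))$. Off-diagonal entries of $\mathbf C$ tend to $\rho$ at distance $O(d)$, and to $0$ between different sources. Substituting into $\boldsymbol\epsilon^\circ=\mathbf C\mathbf v^\circ/\omega$ yields
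$$M_j^\circ=z_j+(T_ju_j^\circ-z_j)/r_j+o(1+\|\mathbf u^\circ\|).$$
It follows that $u_j^\circ=\nu_j+o(1)$, and that the offsets are those in (a). Define $\mathbf F(i):=\mathbf u^\circ-\mathbf u^+$.

Furthermore, $\mathbf q=d\mathbf A_1[\mathbf X(\mathbf M^\circ-\mathbf M)]+O(d\Delta_i)$ and $\mathbf A_1^T\mathbf q=\tau d\,\boldsymbol\kappa(\mathbf u-\mathbf u^\circ)$. With $\phi_i:=d+d\Delta_i/\tau=o(1)$, this gives

$$\mathbf X(\mathbf M^\circ-\mathbf M)=-\tau\mathbf H[\boldsymbol\kappa(\mathbf u^\circ-\mathbf u)]+O(\Delta_i)+o(\tau),\qquad \mathbf p^\circ-\mathbf p=O(\phi_i). \tag{15}$$

*Step 2 (coefficient update).* Let $\boldsymbol\xi:=[\mathbf X^+-\mathbf X;\,d(\mathbf X^+\mathbf M^+-\mathbf X\mathbf M^\circ)]$. The map from a pair of coefficients to $(X_j,X_jM_j)$ has determinant of magnitude $2|U_j|/r_j+o(1)$. Thus $\mathbf x^+-\mathbf x=O(\|\boldsymbol\xi\|/d)$, and the fit changes by $\boldsymbol\Gamma\boldsymbol\xi+O(d\|\boldsymbol\xi\|)$. These estimates hold for any change of the $2k$ coefficients, so the perturbed columns are independent.

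Because the cost does not increase,
$$\|\hat{\mathbf y}^+-\hat{\mathbf y}^\circ\|^2\le2\tau\sum_g(x_g^+-x_g)(K_g^\circ-1).$$
On pair $j$, $K_g^\circ=\zeta^\circ(c_j)+O(d^2)$ and $\zeta^\circ(c_j)=1+O(\phi_i)$. The right side is therefore $O(\tau\phi_i\|\boldsymbol\xi\|)$, and

$$\boldsymbol\xi=O(\tau\phi_i),\qquad \mathbf p^+-\mathbf p^\circ=O(\phi_i),\qquad \mathbf x^+-\mathbf x=O(\tau+\Delta_i). \tag{16}$$

This completes (a). Now compare the two values of $K_g^+$ in pair $j$, using (12) and $L_1-L_{-1}=(4U/r)(u-\mu)$. If both points are active, then $u_j^+=\mu_j+o(1)$. If $z_j^+=\pm1$, then $\pm1\in Z_j$ by (16), so $U_j>0$ and $\pm(u_j^+-\mu_j)\ge-o(1)$. This proves (b), apart from its lower bound.

*Step 3 (the transient).* Apply (14) to the next offset update, once the hypothesis holds at iterate $i$. On pair $j$, the relevant difference is
$$x_g^+(\zeta^+)'(\theta_g)-x_g(\zeta^\circ)'(\theta_g)=x_g^+\kappa_jd\,(u_j^+-u_j^\circ)+O(d\phi_i).$$
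For the new $\boldsymbol\delta$ and $\mathbf q$, the sum of $x_g^+\delta_g$ over a pair is $O(\|\mathbf q\|+d\Delta_{i+1})$. The right side of (14) is thus $O(d\|\mathbf q\|+d\phi_i\Delta_{i+1})$. Since $d^2/\tau\to0$,

$$\Delta_{i+1}=O(d\sqrt\tau+d\phi_i)\le\Delta_i/2+O(d\sqrt\tau). \tag{17}$$

Hence $\Delta_i=O(2^{-i}d+d\sqrt\tau)$. By (16), $\mathbf z$ moves by $O(d+\tau i_0)=o(1)$ up to iteration $i_0$, and all bracketing points stay active. Afterwards, $\Delta_i=o(\tau)$ and $\phi_i=O(d)$.

*Step 4 (the drift).* For $i>i_0$, (16) gives $\mathbf u^+=O(1)$, and so $\zeta^+(c_j)=1+O(d^2)$. Over a full iteration,
$$\boldsymbol\Gamma^T(\mathbf p^+-\mathbf p)=[O(d^2);\,d\boldsymbol\kappa(\mathbf u^+-\mathbf u)],$$
$$\tau(\mathbf p-\mathbf p^+)=\boldsymbol\Gamma[\mathbf X^+-\mathbf X;\,d(\mathbf X^+\mathbf M^+-\mathbf X\mathbf M)]+o(\tau d).$$
Thus $\mathbf X^+\mathbf M^+-\mathbf X\mathbf M=-\tau\mathbf G[\boldsymbol\kappa(\mathbf u^+-\mathbf u)]+o(\tau)$. Successive values of $\mathbf z$, and hence of $\mathbf u^\circ$, differ by $o(1)$, so $\mathbf u^\circ-\mathbf u=\mathbf F(i-1)+o(1)$. Subtracting (15) gives
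$$\mathbf X^+\mathbf M^+-\mathbf X\mathbf M^\circ=\tau\mathbf G[\boldsymbol\kappa\mathbf F(i)]-\tau(\mathbf G-\mathbf H)[\boldsymbol\kappa\mathbf F(i-1)]+o(\tau).$$
By (16), the $j$-th entry on the left is $\alpha_j(U_j/r_j)(z_j^+-z_j)+o(\tau)$. This is (13), with the first bound on $R_j$.

If $z_j^+=\pm1$, then $\pm(z_j^+-z_j)\ge0$, so $\pm F_j(i)\ge-|R_j(i)|$. Together with Step 2, this yields
$$\|\mathbf F(i)\|_\infty\le\max\{2,\chi\|\mathbf F(i-1)\|_\infty\}+o(1).$$
Since $\chi<1/2$, the errors do not accumulate, and $\|\mathbf F(i)\|_\infty\le2+o(1)$. This completes (b) and (c).

The resulting bounds on $\|\mathbf u^+\|_\infty$ and $\|\mathbf v^\circ\|_1/d$ depend on $B$ only through $o(1)$ terms. A large fixed $B$ therefore closes the induction. Finally, (d) follows from Lemma 2(a). ∎

## IV. Dynamic Range of Alternating Descent

### A. Inside the Window

**Proposition 1:** *(Recovery) Assume (as1)–(as3), and suppose that for every $j$,*
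$$b(2-b)<r_j<2-b,\qquad \gamma(r_j)\,|s_j|>3\chi.$$
*For small $h$, the support of $\mathbf x(i)$ in (2) first equals the set of closest grid points after $\Theta(1/\lambda)$ iterations, and never changes afterwards. From then on, the reported directions and amplitudes have errors $O(\lambda)$.*

*Proof:* The hypotheses imply $\chi<1/3$. By symmetry, take $s_j>0$. By Lemma 1(a)–(b), an interval $Z_j$ slightly larger than $[s_j,1]$ can be chosen on which $U_j>0$, $2\chi<f_j<2$, and $(z,\mu_j(z))$ is safe.

For $i>i_0$, Lemma 3 shows that $z_j(i)<1$ forces $z_j(i)-z_j(i-1)\ge c\lambda$ for some $c>0$. All increments are also $O(\lambda)$. Hence $z_j$ reaches $1$ after $\Theta(1/\lambda)$ iterations and cannot leave it, so $i^\star=\infty$.

While $z_j(i)<1$, one has $u_j(i)=\mu_j+o(1)$, which is safe. When $z_j(i)=1$, one has $z_j(i-1)=1-o(1)$, and $u_j(i)$ is within $o(1)$ of $[\mu_j(1),\nu_j(1)+2\chi]$. This interval is safe by Lemma 1(a), whose upper limit is at least $1+2s_j/3>1+2\chi$. Lemma 3(d) transfers the conclusion to (2), and (11) gives the error bounds. ∎

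When $\chi=0$, the only excluded offset is the midpoint, where the closest grid point is undefined.

### B. Outside the Window

**Proposition 2:** *(Failure) Assume (as1)–(as3), $\chi<1/2$, and $0<r_j<\infty$ for all $j$. In each case below there is a nonempty open set of offsets $\mathbf s$ for which the conclusion holds for all small $h$. If $k=1$, it contains all sufficiently small $|s_1|>0$.*

*(a) Suppose that $r_1<b$ or $r_1>2-b$. At every iteration $i\ge1$, both points bracketing source $1$ have coefficients above $\alpha_1/3$. Both reported directions err by at least $|1-b/r_1|\,h/4$.*

*(b) Suppose that $b<r_1<b(2-b)$ and $\chi<b$. After $O(1/\lambda)$ iterations, source $1$ is permanently assigned to the farther bracketing point.*

*Proof:* The other sources are placed near the grid. For any $r$, the values $s=z=1$ give $U=r$, $\nu=f=1$, and $\mu=0$, and $(1,u)$ is safe for $0\le u<2$. Thus, for $j\ge2$ and $s_j$ near $1$, the proof of Proposition 1 applies on a short interval $Z_j$ ending at $1$. Each such $z_j$ reaches $1$ by some iteration $i_1\geq i_0$ and stays there. Below, $Z_1$ will be chosen as Lemma 3 requires. By (13), $z_1$ moves by $O(\max_{j\ge2}(1-s_j))+o(1)$ up to iteration $i_1$, and this can be made arbitrarily small. If $k=1$, take $i_1=i_0$.

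For $i>i_1$ and $j\ge2$, (13) gives $F_j(i)=-R_j(i)$. Consequently,
$$\|\mathbf F(i)\|_\infty\le\max\{|F_1(i)|,\chi\|\mathbf F(i-1)\|_\infty\}+o(1).$$
Unroll this over $i_0$ iterations, during which $z_1$ changes by $o(1)$. For $i>i_1+i_0$, and as long as $|z_1(i)|<1$, it follows that $|R_1(i)|\le\chi|f_1|+o(1)$. So wherever $P_1$ is bounded away from zero, $z_1$ moves in the direction $\operatorname{sign}P_1$, with steps of order $\lambda$.

(a) At $s=z=0$, one has $\nu=\mu=\bar e=P=0$, $U=r_1-b\ne0$, and
$$\partial_zP=1-b-\frac{(r_1-1)^2}{1-b}<0.$$
Take $Z_1=[-\sigma,\sigma]$ with $\sigma$ small, and then take $s_1$ small. On $Z_1$, it holds that $U_1\ne0$, $|f_1|\le2$, and $(z,\mu_1(z))$ is safe. In addition, $zP_1(z)<0$ for $\sigma/2\le|z|\le\sigma$. Hence $z_1$ never leaves $Z_1$, and Lemma 3(d) applies. At $s=z=0$ the shares are equal, and the reported directions are $c_1\pm d(1-b/r_1)$. The claims follow by continuity.

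(b) Take $Z_1=[-1,1]$ and a small $s_1>0$. By Lemma 1(a), (c) and continuity, $U_1>0$, $|f_1|<2$, and $(z,\mu_1(z))$ is safe throughout $Z_1$. By Lemma 1(c), $P_1$ is increasing on a fixed neighborhood of zero and negative to the left of that neighborhood. Moreover,
$$P_1(s_1)=s_1\left[1-b-\frac{1-r_1}{1-b}\right]+O(s_1^3)<0.$$
Hence $P_1<0$ on an interval extending from $-1$ to slightly beyond $s_1$. If the other offsets are close enough to $1$, then $z_1$ reaches $-1$ in $O(1/\lambda)$ iterations. It stays there by (13), since $f_1(-1)$ is close to $r_1-2<-2\chi$.

It remains to check safety at this endpoint. After reflection, and at $s=0$, the relevant pairs are $(1,u)$ with $-1\le u\le1-r_1+2\chi$. These are safe by Lemma 1(a), because $|\bar e|=\rho<1$ and $2\chi-r_1<b<2b/(1+b)$. Openness extends this to small $s_1$. ∎

Very large and very small weights require a separate argument. Let a superscript $0$ refer to the Lasso state $(\mathbf x(0),\mathbf 0)$. Since $(\mathbf p^0)^T\hat{\mathbf y}^0=\|\mathbf x(0)\|_1$, expanding (1) gives the identity

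$$J-J^0=\|\hat{\mathbf y}-\hat{\mathbf y}^0\|^2+\lambda\sum_g\Big(|x_g|-x_g\big[\zeta^0(\theta_g)+\epsilon_g(\zeta^0)'(\theta_g)\big]\Big)+\boldsymbol\epsilon^T\mathbf W\boldsymbol\epsilon. \tag{18}$$

At $c_j\pm d$, one has $\zeta^0=1$ and $(\zeta^0)'=\mp\kappa_jd\,(1+o(1))$.

**Lemma 4:** *Assume (as1)–(as2), and let $\mathbf W\succ\mathbf 0$ be arbitrary. Suppose that $\mathbf x$ is supported on the closest grid points and $J(\mathbf x,\boldsymbol\epsilon)\le J^0$. Then the offset at the $j$-th of these points is $d[s_j-\operatorname{sign}s_j+o(1)]$, and*

$$J-J^0\ge\boldsymbol\epsilon^T\mathbf W\boldsymbol\epsilon-\lambda d^2\sum_j\alpha_j\kappa_j\,[1-|s_j|+o(1)]. \tag{19}$$

*Proof:* Let $\mathbf x_S$, $\boldsymbol\epsilon_S$, and $\boldsymbol\Gamma_S$ be formed at the closest points, and set
$$\boldsymbol\xi:=[\mathbf x_S-\mathbf X^0;\ \mathbf x_S\boldsymbol\epsilon_S-d\mathbf X^0(\mathbf z^0-\operatorname{sign}\mathbf s)].$$
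Then $\hat{\mathbf y}-\hat{\mathbf y}^0=\boldsymbol\Gamma_S\boldsymbol\xi+O(d^2)$. By (18), the squared norm of this vector is $O(\lambda d(d+\|\boldsymbol\xi\|))$. Thus $\boldsymbol\xi=o(d)$, which determines the coefficients and offsets. Substituting them into (18) gives (19). ∎

**Proposition 3:** *(Extreme weights) Assume (as1)–(as3), and let $h$ be small.*

*(a) If $w/\lambda\to\infty$, every iterate is active on all $2k$ bracketing points, and $\|\boldsymbol\epsilon(i)\|_\infty=o(h)$.*

*(b) If $w/\lambda\to0$ and $\rho<1$, no iterate is supported on the closest grid points.*

*Proof:* (a) Restricted iterates have $J\le J^0=O(\lambda)$, so they are bounded. By (18),
$$\|\hat{\mathbf y}-\hat{\mathbf y}^0\|^2+w\|\boldsymbol\epsilon\|_\infty^2\le O(\lambda d)\|\boldsymbol\epsilon\|_\infty.$$
Hence $\|\boldsymbol\epsilon\|_\infty=o(d)$ and $\mathbf p=\bar{\mathbf p}+o(1)$, and (11) gives $\mathbf z=\mathbf s+o(1)$. Both points of every pair are active, so (12) gives $\mathbf u=o(1)$. The brackets are $-t^2+o(1)$, and the columns are independent as in Step 2 of Lemma 3. Lemma 2(a) now applies.

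(b) Fix $R>0$. Keep $\mathbf x=\mathbf x(0)$, set $x_g\epsilon_g=\mp Rd$ at $c_1\pm d$, and set all other offsets to zero. The fit changes by $O(d^2)$. Since $\mathbf C\succeq(1-\rho)\mathbf I$, the offset penalty is $o(\lambda d^2)$. Thus (18) equals $-(2R\kappa_1+o(1))\lambda d^2$. Every iterate with $i\ge1$ costs no more than this state. For large $R$, (19) therefore excludes the closest-point support. The iterate $i=0$ is covered by Lemma 2(b). ∎

### C. The Exact Range

**Proposition 4:** *(Dynamic range) In the setting of Definition 1, consider weights of the form (as3), with arbitrary $w=w(h)>0$. The supremum of the values $D$ for which $[1,D]$ can be covered is*
$$D^\star(\rho)=\frac{2}{1-\rho}.$$
*In particular, $D^\star=2$ for $\mathbf W=w\mathbf I$, and $D^\star=\infty$ for $\rho=1$.*

*Suppose further that $\rho<1$, $D>(3+\rho)/(1-\rho)$, and $\liminf w/\lambda>0$. Then, along a sequence $h\to0$, some amplitude in $[1,D]$ stays split at all iterations for an interval of offsets, with both direction errors of order $h$.*

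*Proof:* Here $\chi=0$. As the amplitude runs over $[1,D]$, the parameter $r$ runs over an interval whose endpoints have ratio $D$. The window $(b(2-b),2-b)$ has ratio $1/b$. If $D<1/b$, a suitable constant $w/\lambda$ puts the interval inside the window, and Proposition 1 applies.

If $D>1/b$, pass to a subsequence along which $w/\lambda$ converges in $[0,\infty]$. The limits $0$ and $\infty$ fail by Proposition 3. For any other limit, some amplitude has $r\ne b$ outside the closed window, and Proposition 2 applies.

Finally, $(3+\rho)/(1-\rho)=(2-b)/b$. For larger $D$, either $w/\lambda$ diverges along the subsequence, or some amplitude has $r\notin[b,2-b]$. The last claim follows from Proposition 3(a) or 2(a). ∎

**Remark 1:** *(What fails)* In Propositions 2 and 3(a), the amplitude-weighted mean of the directions reported for a source is still accurate to $O(\lambda)$, by (11). The same is true of the Lasso. What is lost is correct support without post-processing, which is the advantage emphasized in [1, Remark 3].

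## V. Limits of Global Optimization

A natural response to Proposition 4 is to seek the global minimum, as [1, Sec. IV-A] does for the unstructured problem. The following result shows that this cannot extend the range.

**Proposition 5:** *(Global minimizers) In the setting of Definition 1, suppose that a sequence of matrices $\mathbf W(h)\succ\mathbf 0$ covers $[1,D]$ globally. Then $D\le2$. If $\mathbf W(h)=w(h)\mathbf I$, then $D\le1+1/\sqrt2$.*

*Proof:* Drop the source index, take $s>0$, and measure $J-J^0$ in units of $\tau\alpha\kappa d^2$. The minimum of $\boldsymbol\epsilon^T\mathbf W\boldsymbol\epsilon$ for a given $\epsilon_g$ is $\epsilon_g^2/(\mathbf W^{-1})_{gg}$. Accordingly, set $r_g:=1/[\tau\alpha\kappa(\mathbf W^{-1})_{gg}]$.

For a fixed odd $t$, place the single coefficient $X^0$ at $\theta_g=c+td$. Give it the offset $d(z^0-t)$, and optimize the other offsets. The fit is $\hat{\mathbf y}^0+O(d^2)$. By (12) and (18), the normalized cost is

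$$s^2-1+(r_g-1)(s-t)^2+o(1+r_g). \tag{20}$$

By Lemma 4, a global minimizer supported on the closest point costs at least (20) with $t=1$, namely $r_g(1-s)^2-2(1-s)+o(1+r_g)$.

First take $\alpha=1$. The minimum cost is at most zero, so $\limsup r_g\le2/(1-s)$. Every sequence of grid points tending to $\bar\vartheta$ arises as the closest points for some choice of midpoints. Letting $s\downarrow0$ gives $\limsup r_g\le R:=2$ along every such sequence.

If $\mathbf W=w\mathbf I$, this bound improves. Pass to a subsequence on which $r_g$ tends to its upper limit $r$, and assume $r\ge1$, since otherwise the improved bound already holds. Put $X^0/2$ at each of $c\pm d$, with offsets $d[z^0\mp1/(2r)]$. The fit is again $\hat{\mathbf y}^0+O(d^2)$, and the normalized cost tends to $2rs^2-1/(2r)$. Comparing costs and letting $s\downarrow0$ gives $r-2\le-1/(2r)$. Hence one may take $R=1+1/\sqrt2$.

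Now take $\alpha=D$, and suppose that $D>R$. Then $\limsup r_g\le R/D<1$ along every sequence of grid points tending to $\bar\vartheta$. For a large fixed $t$, the cost (20) is eventually below $-3$. A minimizer on the closest point costs at least $-2-o(1)$, which is a contradiction. ∎

**Remark 2:** *(Local versus global)* Under (as3) with $r<1$, the cost (20) decreases as the grid point moves away from the source. For $b(2-b)<r<1$, alternating descent thus finds the correct support although no global minimizer has it.

## VI. Application to Uniform Linear Arrays

For $N$ antennas at half-wavelength spacing, $\mathbf a(\theta)$ stacks $\cos l\psi$ and $\sin l\psi$ for $0\le l<N$, where $\psi=\pi\sin\theta$ and $\Theta=[-\pi/2,\pi/2]$.

### A. One Source

For $N\ge2$, one has $\eta=N^{-1}\sum_l\cos l(\psi-\bar\psi)$ with $\bar\psi=\pi\sin\bar\vartheta$. Thus (as2) holds and $\chi=0$. Propositions 4 and 5 apply to every array size and every interior direction.

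### B. Two Simultaneous Sources

Let $N\ge4$ be even, with nominal directions $\pm30^\circ$. The two responses are orthogonal to each other and to both derivatives, and
$$\eta=\frac2N\sum_{l\text{ even}}\cos l(\psi-\pi/2).$$
The terms $l=0$ and $l=2$ show that $|\eta|<1$ away from the sources. Further, $\kappa_1=\kappa_2>0$, $\mathbf G=\mathbf H$, and
$$\chi=\frac{|\sum_l(-1)^ll^2|}{\sum_ll^2}=\frac3{2N-1}<\frac12.$$

Take $\mathbf W=w\mathbf I$ with $w/\lambda$ convergent in $[0,\infty]$. Allow $w$ to depend on both true amplitudes, though not on the offsets. Propositions 2 and 3 give two conclusions.

- If the amplitude ratio exceeds $2$, the closest-point support is missed on an open set of offsets. The only tuning not covered is the one with $r=1/2$ exactly for the stronger source.
- If the ratio exceeds $3$ and the limit of $w/\lambda$ is nonzero, one source stays split on an open set of offsets.

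Now take $\rho=1$. The weight matrix is tridiagonal, since
$$\boldsymbol\epsilon^T\mathbf C^{-1}\boldsymbol\epsilon=\epsilon_1^2+\sum_g\frac{(\epsilon_{g+1}-\varphi\epsilon_g)^2}{1-\varphi^2},\qquad \varphi=e^{-\sqrt h}.$$
Choose $w/\lambda$ constant with $r_1,r_2\le1$, so that $\gamma(r_j)=1$. Proposition 1 then gives the correct support for *every* fixed amplitude ratio, provided that both $|s_j|>9/(2N-1)$.

**Remark 3:** *(The statistically matched weight)* For Gaussian noise of variance $\sigma^2$ and independent offsets of variance $h^2/12$, the maximum a posteriori interpretation in [1, Prop. 5] suggests $w=12\sigma^2/h^2$. With $\lambda=\sigma\sqrt{\log(1/h)}$, the noise is $o(\lambda)$ in probability. If $h^2\log(1/h)\ll\lambda\ll h$, then $w/\lambda\to\infty$, and by Proposition 3(a) the iterates keep the Lasso support. This asymptotic statement does not conflict with the finite-grid experiments of [1].

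## VII. Concluding Remarks

Under (as1)–(as2), with one positive source and a constant-norm response, WSS-TLS with equal independent weights finds the closest grid point over an amplitude range of exactly two. Global optimization cannot exceed this value with any weight matrix on the offsets. Correlating neighboring offsets and retaining the local solver raises the range to $2/(1-\rho)$.

Several questions remain open. The bounds of Proposition 5 are not shown to be attained. The boundary values $r\in\{b,\,b(2-b),\,2-b\}$ are not treated, nor are offsets far from the midpoint when $r$ is outside the window. The analysis also leaves out strongly coupled sources, complex amplitudes, the regime $\lambda\asymp h^2$, and the single-sweep coordinate descent variant of (2), for which the constants may differ.
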